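\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{{\bf Proof.}}{\hfill $\Box$}

\allowdisplaybreaks

\begin{document}

\title{A Short Spectral Proof of the Local Output Feedback Stabilization of a Nonlinear Kuramoto--Sivashinsky Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lhachemi proved that a finite-dimensional boundary controller, fed by a Neumann trace, stabilizes a nonlinear Kuramoto--Sivashinsky equation locally in $H^2$-norm with a prescribed decay rate. For Dirichlet actuation, the anti-diffusion coefficient must avoid a countable set and the gains must assign this rate to the leading modes. Stability then follows from three design constraints, which are feasible for all large observer orders. We give a shorter proof of both assertions, with the same constraints and without a Lyapunov functional. The constraints are evaluated on an eigenvector of the linearized closed-loop system, which excludes slow eigenvalues in a few lines. The classical linearization argument, given in full, then handles the nonlinear term. Feasibility follows from a rescaling. The proof also covers the two other actuation and sensing schemes that Lhachemi introduced for the excluded coefficients.
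\end{abstract}

\begin{IEEEkeywords}
Kuramoto--Sivashinsky PDE, output feedback, finite-dimensional control, linearized stability.
\end{IEEEkeywords}

\section{Introduction}

The subject of this paper is the local stabilization of the Kuramoto--Sivashinsky equation (KSE), a fourth-order nonlinear parabolic model of flame fronts, by a finite-dimensional output feedback. Such controllers for linear parabolic plants go back to~\cite{sakawa,curtain}, and a recent abstract treatment can be found in~\cite{natarajan}. Linear matrix inequalities (LMIs) that certify the order of the observer were introduced in~\cite{kf20} and developed in~\cite{lp}. For the KSE, LMI methods gave output feedback in the linear case~\cite{kflin} and state feedback in the nonlinear case~\cite{kfreg}. Output feedback of the nonlinear KSE with boundary actuation and boundary measurement was achieved by Lhachemi~\cite{lhachemi}.

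The main result of~\cite{lhachemi} has two parts. For suitable gains, three design constraints imply local exponential stability in $H^2$-norm, and these constraints are feasible for all large observer orders $N$. The first part is proved there by differentiating a Lyapunov functional along the nonlinear trajectories. This requires an auxiliary decay rate, an enlarged matrix inequality that accounts for the nonlinearity, and a splitting of the cross terms. The second part relies on a lemma of~\cite{lp}, which bounds the solution of a Lyapunov equation of size $2N$ uniformly in $N$, and on multipliers tuned to $N$. For related plants, the reduced-order LMIs of~\cite{kfred} avoid this lemma but keep the Lyapunov analysis.

We prove the same theorem with none of these devices. The main observation is that the constraints need only be tested on an eigenvector of the linearized closed-loop system. No time derivative and no nonlinear term appear in this test. If the eigenvalue is too slow, one constraint bounds the residue of measurement from above, and the matrix inequality then forces the eigenvector to vanish. What remains is a generic linearization argument in which the constraints play no role. We include it, so the only result we quote on evolution equations is local well-posedness, which~\cite{lhachemi} also quotes.

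The plant, the controller and the constraints are those of~\cite{lhachemi}. Evaluating an LMI on a solution of a resolvent equation is the easy direction of the Kalman--Yakubovich--Popov lemma~\cite{rantzer}. Small-gain treatments of the neglected modes appear in~\cite{grune,selivanov}. The linearization argument is classical~\cite[Thm.~5.1.1]{henry}, and linearization was applied to the KSE with distributed control in~\cite{aljamal}. The block-diagonal matrix used for feasibility follows the idea of~\cite{kfred}; see also~\cite{highdim} for a version with one small and one large weight. Our contribution is to replace the Lyapunov analysis of~\cite{lhachemi} by the eigenvector test.

Section~\ref{sec2} states and proves the main theorem. Section~\ref{sec3} treats the two other actuation and sensing schemes of~\cite{lhachemi}. Section~\ref{sec4}, which the proofs do not use, derives a scalar stability test and applies it to an example. Section~\ref{sec5} concludes.

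\textbf{Notation.}
We write $\Vert\cdot\Vert$ for Euclidean norms and induced matrix norms, $\col$ for vertical stacking, and $\chi^*$ for the conjugate transpose of $\chi$. The symbols $\succ$ and $\prec$ refer to the order of symmetric matrices. Function spaces are taken over $(0,1)$, and spaces are complexified whenever spectra are discussed. With $\phi_n(x)=\sqrt2\sin(n\pi x)$, the Fourier coefficients of $f\in L^2$ are $f_n=\int_0^1 f\phi_n\,\mathrm{d}x$, and $\mathcal{R}_Nf=\sum_{n>N}f_n\phi_n$. The letter $\kappa$ denotes positive constants that may depend on the plant and on the controller, including $N$, but not on time or on the initial condition.

\section{Stabilization under Dirichlet boundary actuation}\label{sec2}

\subsection{Problem setting and spectral reduction}

For $\lambda>0$ and $\mu\in\R$, the plant is
\begin{subequations}\label{plant}
\begin{align}
& z_t+z_{xxxx}+\lambda z_{xx}+\mu zz_x=0, \qquad z(0,\cdot)=z_0, \\
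& z(t,0)=u(t), \quad z_{xx}(t,0)=0, \label{left} \\
& z(t,1)=z_{xx}(t,1)=0, \label{right}
\end{align}
\end{subequations}
with output $y(t)=z_x(t,1)$. Let $\mathcal{A}f=-f''''-\lambda f''$, with domain $D(\mathcal{A})$ consisting of the $f\in H^4$ such that $f$ and $f''$ vanish at $0$ and $1$. This operator is diagonal in the Hilbert basis $(\phi_n)_{n\geq1}$, with eigenvalues $\sigma_n=-n^4\pi^4+\lambda n^2\pi^2$. On $H^2\cap H_0^1$ the sine series converges in $H^2$, and $\sum n^4f_n^2$ is equivalent to $\Vert f\Vert_{H^2}^2$.

Set $b(x)=x-1$, $w=z+bu$, $r=-\mu zz_x$, and $\tilde y=y+u$. Then $w_t=\mathcal{A}w+b\dot u+r$ and $\tilde y=w_x(t,1)$. In Fourier coefficients,
\begin{subequations}\label{modes}
\begin{align}
\dot w_n&=\sigma_nw_n+b_n\dot u+r_n, \label{wmodes}\\
\dot z_n&=\sigma_nz_n+\beta_nu+r_n, \qquad \tilde y=\sum_{n\geq1}c_nw_n,
\end{align}
\end{subequations}
where $b_n=-\sqrt2/(n\pi)$, $\beta_n=\sigma_nb_n$, and $c_n=\phi_n'(1)=(-1)^n\sqrt2\,n\pi$.

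\subsection{Controller}

Fix a decay rate $\delta>0$ and an integer $N_0\geq1$ such that
\begin{equation}\label{dn}
d_n:=-\sigma_n-\delta>0 \qquad \text{for all } n>N_0 .
\end{equation}
The controller of order $N\geq N_0+1$ is
\begin{subequations}\label{controller}
\begin{align}
\dot{\hat z}_n&=\sigma_n\hat z_n+\beta_nu+l_n\Big(\tilde y-\sum_{k=1}^Nc_k(\hat z_k+b_ku)\Big), \\
u&=\sum_{n=1}^{N_0}k_n\hat z_n ,
\end{align}
\end{subequations}
for $1\leq n\leq N$, with $l_n=0$ for $n>N_0$. For the indices $n\leq N_0$, form $A_0=\diag(\sigma_n)$, the columns $\mathfrak{B}_0=(\beta_n)$ and $L=(l_n)$, and the rows $C_0=(c_n)$ and $K=(k_n)$. The gains are required to satisfy
\begin{equation}\label{gains}
A_0+\mathfrak{B}_0K+\delta I \ \text{ and } \ A_0-LC_0+\delta I \ \text{ are Hurwitz.}
\end{equation}

\begin{remark}
Let $\Lambda_2=\{(n^2+m^2)\pi^2 : 1\leq n<m\}$ and $\Lambda=\Lambda_2\cup\{n^2\pi^2 : n\geq1\}$, with $n,m$ integers. If $\lambda\notin\Lambda$, the $\sigma_n$ are distinct and the $\beta_n$, $c_n$ are nonzero. The Hautus test then shows that gains satisfying \eqref{gains} exist.
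\end{remark}

\subsection{Closed-loop model for the stability analysis}\label{model}

The design constraints are written in the following coordinates. For the indices $N_0<n\leq N$, form $A_1=\diag(\sigma_n)$, the column $\tilde{\mathfrak{B}}_1=(\beta_n/n^4)$, and the row $\tilde C_1=(c_n/n^2)$. With $e_n=z_n-\hat z_n$, let
\begin{align*}
X&=\col\big((\hat z_n),(e_n),(\hat z_n/n^4),(n^2e_n)\big)\in\R^{2N}, \\
R&=\col\big(0,(r_n),0,(n^2r_n)\big),
\end{align*}
where $n\leq N_0$ in the first two blocks and $N_0<n\leq N$ in the last two. The residue of measurement is $\zeta=\sum_{n>N}c_nw_n$, and we put $\chi=\col(X,\zeta)$. The factor of $l_n$ in \eqref{controller} equals $\sum_{k\leq N}c_ke_k+\zeta$. Hence \eqref{modes} and \eqref{controller} give
\[
\dot X=FX+\mathcal{L}\zeta+R, \qquad \dot u=E\chi,
\]
where $\mathcal{L}=\col(L,-L,0,0)$ and
\begin{align*}
F&=\begin{bmatrix}
A_0+\mathfrak{B}_0K & LC_0 & 0 & L\tilde C_1\\
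0 & A_0-LC_0 & 0 & -L\tilde C_1\\
\tilde{\mathfrak{B}}_1K & 0 & A_1 & 0\\
0&0&0&A_1
\end{bmatrix}, \\
E&=K\begin{bmatrix}A_0+\mathfrak{B}_0K & LC_0 & 0 & L\tilde C_1 & L\end{bmatrix}.
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\zeta|^2\leq M_\phi\sum_{n>N}n^4|w_n|^2, \qquad M_\phi=2\pi^2\sum_{n>N}\frac1{n^2}.
\end{equation}

The full state is $Y=(X,(w_n)_{n>N})\in\mathcal{H}=\R^{2N}\times\ell^2$. It obeys $\dot Y=\mathcal{F}Y+\mathcal{Q}(Y)$, where $\mathcal{Q}(Y)=(R,(r_n)_{n>N})$ and
\begin{equation}\label{generator}
\mathcal{F}Y=\big(FX+\mathcal{L}\zeta,\ (\sigma_nw_n+b_nv)_{n>N}\big), \qquad v=E\chi .
\end{equation}
Let $\mathcal{V}$ be the compactly embedded subspace of $\mathcal{H}$ on which $\Vert Y\Vert_{\mathcal V}^2=\Vert X\Vert^2+\sum_{n>N}n^4w_n^2$ is finite. Since $w_n=\hat z_n+e_n+b_nu$ for $n\leq N$, and $z=w-bu$, the state $Y$ is a linear change of coordinates of $(z,\hat z)$, and
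\begin{equation}\label{equiv}
\kappa^{-1}\Vert Y\Vert_{\mathcal V}^2\leq\Vert z\Vert_{H^2}^2+\sum_{n=1}^N\hat z_n^2\leq\kappa\Vert Y\Vert_{\mathcal V}^2 .
\end{equation}
Since $H^2\subset L^\infty$, the map $\mathcal{Q}:\mathcal{V}\to\mathcal{H}$ comes from a bounded bilinear map. It is therefore Lipschitz on bounded sets, with $\Vert\mathcal{Q}(Y)\Vert_{\mathcal H}\leq\kappa\Vert Y\Vert_{\mathcal V}^2$.

\begin{remark}[Well-posedness]\label{wp}
We use the following standard facts~\cite[Secs.~1.4 and~3.3]{henry}. Let $\mathcal{D}$ be self-adjoint and negative definite on $\mathcal{H}$, with $D((-\mathcal{D})^{1/2})=\mathcal{V}$. Suppose that $\mathcal{F}-\mathcal{D}:\mathcal{V}\to\mathcal{H}$ is linear and bounded, and that $\mathcal{Q}:\mathcal{V}\to\mathcal{H}$ is Lipschitz on bounded sets. Then $\mathcal{F}$, with domain $D(\mathcal{D})$, generates an analytic semigroup $S$, and
\begin{equation}\label{short}
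\Vert S(t)\Vert_{\mathcal V\to\mathcal V}+\sqrt t\,\Vert S(t)\Vert_{\mathcal H\to\mathcal V}\leq\kappa, \qquad 0<t\leq1 .
\end{equation}
Each $Y(0)\in\mathcal{V}$ gives a unique maximal solution, continuous in $\mathcal{V}$ and classical for $t>0$. It satisfies Duhamel's formula, and it is global if it stays bounded in $\mathcal{V}$. By \eqref{cs}, these hypotheses hold here with $\mathcal{D}Y=(-X,(\sigma_nw_n)_{n>N})$.
\end{remark}

\subsection{Local stability result}

The following statement is Theorem~1 of~\cite{lhachemi}.

\begin{theorem}\label{thm1}
Let $\lambda\in(0,\infty)\setminus\Lambda$ and $\mu\in\R$. Let $\delta>0$, $N_0\geq1$, $K$ and $L$ satisfy \eqref{dn} and \eqref{gains}. Given $N\geq N_0+1$, suppose that there are $P\succ0$ of size $2N$, $\alpha>1/\pi^4$, and $\beta,\gamma>0$ with
\begin{equation}\label{constraints}
\Theta_1\prec0, \qquad \Theta_2<0, \qquad \Theta_3\geq0,
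\end{equation}
where
\begin{align*}
\Theta_1&=\begin{bmatrix}F^\top P+PF+2\delta P & P\mathcal{L}\\ \mathcal{L}^\top P & -\beta\end{bmatrix}
+\alpha\gamma\Vert\mathcal{R}_Nb\Vert_{L^2}^2E^\top E, \\
\Theta_2&=2\gamma\Big(\sigma_{N+1}+\delta+\frac{(N+1)^4}{\alpha}\Big)+\beta M_\phi, \\
\Theta_3&=(N+1)^2\Big(\pi^4-\frac1\alpha\Big)-\lambda\pi^2 .
\end{align*}
Then there are $C,M>0$ with the following property. If $z_0\in D(\mathcal{A})$, $\Vert z_0\Vert_{H^2}<C$, and $\hat z_n(0)=0$ for all $n\leq N$, the solution of \eqref{plant} and \eqref{controller} exists for all $t\geq0$ and
\begin{equation}\label{estimate}
\Vert z(t,\cdot)\Vert_{H^2}^2+\sum_{n=1}^N\hat z_n(t)^2\leq Me^{-2\delta t}\Vert z_0\Vert_{H^2}^2 .
\end{equation}
Furthermore, \eqref{constraints} is feasible for every sufficiently large $N$.
\end{theorem}

\begin{proof}
\emph{Step 1: every eigenvalue of $\mathcal{F}$ has real part less than $-\delta$.}
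The constraint $\Theta_2<0$ is the case $n=N+1$ of
\[
2\gamma\,\frac{d_n}{n^4}>\frac{2\gamma}{\alpha}+\frac{\beta M_\phi}{n^4}.
\]
Since $d_n/n^4=\pi^4-\lambda\pi^2/n^2-\delta/n^4$ increases with $n$, this inequality holds for all $n>N$. The arithmetic--geometric mean inequality on its right-hand side gives
\begin{equation}\label{amgm}
2\beta M_\phi n^4\leq\alpha\gamma d_n^2, \qquad n>N .
\end{equation}
Suppose that $\mathcal{F}Y=sY$ with $\re s\geq-\delta$. By \eqref{generator} we have $(s-\sigma_n)w_n=b_nv$, so $d_n|w_n|\leq|b_nv|$ for $n>N$. With \eqref{cs} and \eqref{amgm}, this yields
\begin{equation}\label{tail}
\beta|\zeta|^2\leq\alpha\gamma\sum_{n>N}d_n^2|w_n|^2\leq\alpha\gamma\Vert\mathcal{R}_Nb\Vert_{L^2}^2|v|^2 .
\end{equation}
We also have $FX+\mathcal{L}\zeta=sX$, and therefore
\[
\chi^*\Theta_1\chi=2(\re s+\delta)X^*PX-\beta|\zeta|^2+\alpha\gamma\Vert\mathcal{R}_Nb\Vert_{L^2}^2|v|^2\geq0 .
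\]
As $\Theta_1\prec0$, we get $\chi=0$. Then $v=0$, all the $w_n$ with $n>N$ vanish, and $Y=0$.

\emph{Step 2: linearization.}
By \eqref{short}, $S(1)$ is compact on $\mathcal{H}$. A nonzero point of its spectrum is thus an eigenvalue with a finite-dimensional eigenspace. This space lies in $D(\mathcal{F})$ and is invariant under $\mathcal{F}$, so the point equals $e^s$ for an eigenvalue $s$ of $\mathcal{F}$. By Step~1, the spectral radius of $S(1)$ is less than $e^{-\delta}$, whence $\Vert S(t)\Vert_{\mathcal H\to\mathcal H}\leq\kappa e^{-\delta t}$. Using \eqref{short}, and $S(t)=S(1)S(t-1)$ for $t>1$, we obtain for all $t>0$
\[
\Vert S(t)\Vert_{\mathcal V\to\mathcal V}\leq\kappa e^{-\delta t}, \quad
\Vert S(t)\Vert_{\mathcal H\to\mathcal V}\leq\kappa(1+t^{-1/2})e^{-\delta t}.
\]
Let $\psi(t)=\max_{0\leq\tau\leq t}e^{\delta\tau}\Vert Y(\tau)\Vert_{\mathcal V}$ along a maximal solution. Duhamel's formula bounds $e^{\delta t}\Vert Y(t)\Vert_{\mathcal V}$ by
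\[
\kappa\psi(0)+\kappa\psi(t)^2\int_0^t\big(1+(t-\tau)^{-1/2}\big)e^{-\delta\tau}\,\mathrm{d}\tau ,
\]
and the integral is at most $2+2/\delta$. Hence $\psi\leq\kappa_0(\psi(0)+\psi^2)$ for a constant $\kappa_0\geq1$. If $0<\psi(0)<1/(4\kappa_0^2)$, this forbids the value $\psi=2\kappa_0\psi(0)$, so the continuous function $\psi$ stays below it. If $\psi(0)=0$, then $Y=0$ by uniqueness. In both cases the solution is global by Remark~\ref{wp}, and \eqref{equiv} gives \eqref{estimate}.

\emph{Step 3: feasibility.}
Let $F_0$ be the upper-left block of $F$ of size $2N_0$. Put $\mathcal{L}_0=\col(L,-L)$ and $E_0=K\begin{bmatrix}A_0+\mathfrak{B}_0K & LC_0 & L\end{bmatrix}$. By \eqref{gains}, there is $P_0\succ0$ with $F_0^\top P_0+P_0F_0+2\delta P_0=-I$. Take $\alpha=\gamma=1$ and $\beta=1+\Vert P_0\mathcal{L}_0\Vert^2$. None of these quantities depends on $N$. Hence, for all large $N$, we have $\Theta_2<0$, $\Theta_3\geq0$, and
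\[
\Theta_0:=\begin{bmatrix}-I & P_0\mathcal{L}_0\\ \mathcal{L}_0^\top P_0 & -\beta\end{bmatrix}+\Vert\mathcal{R}_Nb\Vert_{L^2}^2E_0^\top E_0\prec0,
\]
because the first term is negative definite and the second tends to zero. Fix such an $N$ and set, for $\varepsilon>0$,
\[
P=\diag(P_0,\varepsilon^2I,\varepsilon^{-2}I), \qquad T=\diag(I,\varepsilon^{-1}I,\varepsilon I,1).
\]
Then $T\Theta_1T$ is the matrix $\Theta_1$ with $P$, $\tilde{\mathfrak{B}}_1$, $\tilde C_1$ replaced by $\diag(P_0,I,I)$, $\varepsilon\tilde{\mathfrak{B}}_1$, $\varepsilon\tilde C_1$. As $\varepsilon\to0$ it tends, up to a reordering of the coordinates, to $\diag(\Theta_0,2(A_1+\delta I),2(A_1+\delta I))\prec0$. Thus $\Theta_1\prec0$ for small $\varepsilon$.
\end{proof}

\begin{remark}
Steps~1 and~2 use neither $\Theta_3\geq0$ nor any lower bound on $\alpha$ other than $\alpha>0$. They give exponential decay for every small $Y(0)\in\mathcal{V}$, so the observer need not start at zero. Step~3 never uses the sizes of $\tilde{\mathfrak{B}}_1$ and $\tilde C_1$. The weights $n^{-4}$ and $n^2$ in $X$ are kept only so that \eqref{constraints} is identical to the constraints of~\cite{lhachemi}.
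\end{remark}

\section{Schemes for the case $\lambda\in\Lambda$}\label{sec3}

To reach the values $\lambda\in\Lambda$, Lhachemi~\cite{lhachemi} keeps \eqref{right} and changes \eqref{left} and the output in one of two ways.
\begin{itemize}
\item[(a)] For $\lambda\notin\Lambda_2$, take $z(t,0)=0$, $z_{xx}(t,0)=u$, and $y=z_x(t,1)$.
\item[(b)] For any $\lambda>0$, take $z(t,0)=u_1$, $z_{xx}(t,0)=u_2$, and $y=\col(z_x(t,1),z_x(t,\xi))$. Here $\xi\in[0,1)$ must satisfy $(-1)^n\cos(m\pi\xi)\neq(-1)^m\cos(n\pi\xi)$ whenever $\lambda=(n^2+m^2)\pi^2$ with integers $1\leq n<m$.
\end{itemize}
Let $p\in\{1,2\}$ be the number of inputs and of outputs. Put $b^{(1)}(x)=x-1$, $b^{(2)}(x)=x(1-x)^3/6$, and $a=(b^{(2)})''''+\lambda(b^{(2)})''$. Define $w=z+bu$, where $b=b^{(2)}$ in case (a), and $b$ is the row $(b^{(1)},b^{(2)})$ with $u=\col(u_1,u_2)$ in case (b). Let $\tilde y$ collect the traces of $w_x$ at the sensors; it is known from $y$ and $u$. Then \eqref{modes} holds with \eqref{wmodes} replaced by
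\[
\dot w_n=\sigma_nw_n+\sum_{j=1}^qh_{j,n}v_j+r_n ,
\]
where $h_{j,n}$ are the Fourier coefficients of $h_j$ and the data are as follows.
\begin{itemize}
\item[(a)] Here $q=2$, and the pairs $(h_j,v_j)$ are $(a,u)$ and $(b^{(2)},\dot u)$. Moreover $\beta_n=-\sqrt2\,n\pi$ and $c_n=\phi_n'(1)$.
\item[(b)] Here $q=3$, and the pairs are $(a,u_2)$, $(b^{(1)},\dot u_1)$, and $(b^{(2)},\dot u_2)$. Moreover $\beta_n$ is the row $-\sqrt2\,n\pi\,(\lambda-n^2\pi^2,\,1)$ and $c_n=\col(\phi_n'(1),\phi_n'(\xi))$.
\end{itemize}
The eigenvalues are simple in case (a) and at most double in case (b), and the Hautus test again provides gains satisfying \eqref{gains}.

The controller \eqref{controller} and the matrices of Section~\ref{model} are defined by the same formulas, now with $\zeta\in\R^p$. Each $v_j$ equals $J_j\chi$, where $J_j$ is the corresponding row of $E$ or of $\begin{bmatrix}K&0&\cdots&0\end{bmatrix}$. Since $|\phi_n'|\leq\sqrt2\,n\pi$, each component $\zeta_i$ satisfies \eqref{cs}. Thus \eqref{equiv} and Remark~\ref{wp} remain valid, with $\sum_jh_{j,n}v_j$ in place of $b_nv$ in \eqref{generator}. The next statement combines Theorems~2 and~3 of~\cite{lhachemi}.

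\begin{theorem}\label{thm2}
Consider scheme (a) or (b) under its stated assumption, with $\lambda>0$ and $\mu\in\R$. Let $\delta>0$, $N_0\geq1$, $K$ and $L$ satisfy \eqref{dn} and \eqref{gains}. Given $N\geq N_0+1$, suppose that \eqref{constraints} holds for some $P\succ0$, $\alpha>(q+1)/(2\pi^4)$, $\gamma>0$, and $B=\diag(\beta^{(1)},\ldots,\beta^{(p)})\succ0$, where $\beta=\sum_i\beta^{(i)}$ and
\begin{align*}
\Theta_1&=\begin{bmatrix}F^\top P+PF+2\delta P & P\mathcal{L}\\ \mathcal{L}^\top P & -B\end{bmatrix}
+\alpha\gamma\sum_{j=1}^q\Vert\mathcal{R}_Nh_j\Vert_{L^2}^2J_j^\top J_j, \\
\Theta_2&=2\gamma\Big(\sigma_{N+1}+\delta+\frac{(q+1)(N+1)^4}{2\alpha}\Big)+\beta M_\phi, \\
\Theta_3&=(N+1)^2\Big(\pi^4-\frac{q+1}{2\alpha}\Big)-\lambda\pi^2 .
\end{align*}
Then the local stability conclusion of Theorem~\ref{thm1} holds. These constraints are feasible for every sufficiently large $N$.
\end{theorem}

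\begin{proof}
In Step~1, inequality \eqref{amgm} becomes $(q+1)\beta M_\phi n^4\leq\alpha\gamma d_n^2$, and an eigenvector satisfies $d_n^2|w_n|^2\leq q\sum_jh_{j,n}^2|v_j|^2$. Hence \eqref{tail} becomes
\[
\zeta^*B\zeta\leq\beta M_\phi\sum_{n>N}n^4|w_n|^2\leq\alpha\gamma\sum_{j=1}^q\Vert\mathcal{R}_Nh_j\Vert_{L^2}^2|v_j|^2 .
\]
This again gives $\chi^*\Theta_1\chi\geq0$, and so $Y=0$. Step~2 is unchanged. In Step~3, take $B=(1+\Vert P_0\mathcal{L}_0\Vert^2)I$ and use it in place of $\beta$ in $\Theta_0$. Replace the second term of $\Theta_0$ by $\sum_j\Vert\mathcal{R}_Nh_j\Vert_{L^2}^2J_{j,0}^\top J_{j,0}$, where $J_{j,0}$ is the corresponding row of $E_0$ or of $\begin{bmatrix}K&0&0\end{bmatrix}$. These rows do not depend on $N$, so this term tends to zero. The same rescaling, with $I_p$ as the last block of $T$, completes the proof.
\end{proof}

\section{A scalar test and a numerical illustration}\label{sec4}

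Step~2 only needs the location of the eigenvalues, which can also be checked without an LMI. We return to the setting of Section~\ref{sec2} and define
\[
H(s)=sK(sI-A_0-\mathfrak{B}_0K)^{-1}L\big[1-C_0(sI-A_0+LC_0)^{-1}L\big].
\]
Under \eqref{gains}, the number $g=\sup_{\re s\geq-\delta}|H(s)|$ is finite. It does not depend on $N$.

\begin{proposition}\label{prop}
Consider \eqref{plant} and \eqref{controller} under \eqref{dn} and \eqref{gains}. If $N\geq N_0+1$ and $\sigma_{N+1}<-\delta-2g$, the local stability conclusion of Theorem~\ref{thm1} holds.
\end{proposition}

\begin{proof}
Let $\mathcal{F}Y=sY$ with $\re s\geq-\delta$. By \eqref{dn} and \eqref{gains}, $s$ is not an eigenvalue of $F$. Solving $(sI-F)X=\mathcal{L}\zeta$ block by block gives $v=H(s)\zeta$. Since $c_nb_n=2(-1)^{n+1}$ and $\sum_{n>N}1/d_n<\infty$,
\[
\zeta=v\sum_{n>N}\frac{c_nb_n}{s-\sigma_n}=2v\int_0^\infty e^{-st}\sum_{n>N}(-1)^{n+1}e^{\sigma_nt}\,\mathrm{d}t .
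\]
The $\sigma_n$ decrease for $n>N_0$, so the alternating sum has modulus at most $e^{\sigma_{N+1}t}$. Thus $|\zeta|\leq2g|\zeta|/d_{N+1}$, which forces $\zeta=0$ and then $Y=0$. Step~2 concludes.
\end{proof}

The example of~\cite{lhachemi} has $\lambda=25$, $\mu=1$, $\delta=0.5$, $N_0=1$, $K=2.31$, and $L=-34.96$. The constraints are reported there to be feasible for $N=5$. For these values,
\[
H(s)=\frac{KL\,s(s-\sigma_1)}{(s+a_1)(s+a_2)},
\]
with $|KL|<81$, $0<\sigma_1<150$, and $5.95<a_1,a_2<6$. For $\re s\geq-0.5$ we have $|s+a_i|^2\geq|s|^2+a_i^2-a_i\geq|s|^2+29$. Therefore $g\leq81(1+75/\sqrt{29})<1250$. Since $\sigma_3<-5600$, Proposition~\ref{prop} gives \eqref{estimate} already for $N=2$, the smallest admissible order.

\section{Conclusion}\label{sec5}

The three local stabilization theorems of~\cite{lhachemi} follow, under their original hypotheses, from one test on an eigenvector, the classical linearization argument, and a rescaling. For Dirichlet actuation, the spectral approach also yields a scalar sufficient condition on the order of the observer. As in~\cite{lhachemi}, the radius $C$ of the ball of admissible initial conditions is shown to exist but is not computed. A Lyapunov functional remains the natural tool when a numerical estimate of that radius is needed.

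\end{document}
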